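# Bivariate Causal Discovery over Joins Is Complete for Log-Space Statistical Zero Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized learning fits linear models over an acyclic join in polynomial time, however large the join is. The confounder discovery system Suna extends this approach to causal discovery. It orients a pair of variables by comparing entropies of regression residuals, and obtains these entropies from products in a histogram semi-ring. Such products can be exponentially large, although only one number is read from each. We ask whether that number can be found efficiently by any method.

We prove that comparing the entropies of two products of histograms is complete for $\mathsf{SZK}_L$, the class of problems with log-space statistical zero-knowledge proofs. Deciding the sign of the causal score over a join is complete as well. Both tasks are therefore at least as hard as graph isomorphism and the discrete logarithm, but are not NP-hard unless the polynomial hierarchy collapses. Finding the causal direction remains hard even when the join is promised to fit a linear model with almost independent noise in exactly one direction. The main new tool lets small independent tables act as if they shared a secret bit.

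## 1 INTRODUCTION

Causal analysis over a data repository needs statistics of joins that are too large to build. Counts, covariances and regression coefficients can be obtained by passing short summaries along a join tree [1]. These statistics do not distinguish cause from effect. Under the linear non-Gaussian acyclic model (LiNGAM) [19], the distinction depends on the distribution of the residuals, and the standard pairwise score is an alternating sum of four entropies [13].

Suna [17] evaluates this score without materializing joins. It summarizes relations by histograms and combines them by convolution. Each discovered confounder is then regressed out, so the later residuals are sums of contributions from many relations. Under Suna's binning rule, the number of bins grows like the cube root of the join size. For many-to-many joins, this is exponential in the number of relations.

Is this cost inherent? Deciding whether one specified bin is empty already contains Subset Sum. That does not settle the question, because an approximate entropy is insensitive to any single light bin. The score could have been easy even though the histogram is hard.

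We show that the score is as hard as comparing the entropies of arbitrary log-space samplers, and no harder. The lower bound holds on a Cartesian product, where a residual is just a sum of independent, explicitly listed integers. Our contributions are:

- We prove that entropy comparison in the histogram semi-ring is $\mathsf{SZK}_L$-complete (Theorem 6.1). This gives the class a complete problem whose input consists only of lists of integers.
- We construct a hidden bit that is multiplied by many other bits although no table holds it (Lemma 6.3).
- We prove that the sign of the causal score is $\mathsf{SZK}_L$-complete over acyclic joins (Theorem 7.1).
- We prove that no efficient method orients a join that is nearly a LiNGAM, unless $\mathsf{SZK}_L$ has polynomial-size circuits (Theorem 7.2).

**Note:** The results are theoretical. Longer proofs appear in the appendices.

## 2 RELATED WORK

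**Aggregates over Joins.** Semi-ring aggregates over acyclic joins take linearly many semi-ring operations [1]. Abo Khamis et al. [2] approximate counts under one additive inequality and prove NP-hardness for two. Tziavelis et al. [20] study quantiles of sums over joins. We know of no earlier classification of the entropy of such a sum.

**Entropy and Zero Knowledge.** Comparing the entropies of two circuits is complete for statistical zero knowledge [10]. The closest result to ours is by Dvir, Gutfreund, Rothblum and Vadhan [8], who prove $\mathsf{SZK}_L$-completeness for cubic maps over $\mathbb F_2$. We start from their theorem and remove all multiplication between different sources of randomness.

**Randomized Encodings.** Our first step is a standard randomizing-polynomial identity [14]. Halevi et al. [11] introduced additive randomized encodings, in which a sum of messages reveals only a prescribed function. We use their zero-or-random encoding of a conjunction. Bitansky et al. [5] showed that statistical additive encodings exist for all functions. Our Lemma 6.4 is a special case of their theorem except for its bound on random bits, and we claim no novelty for its plan of repairing a leaky encoding by secret sharing.

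These encodings do not directly give small tables, because a party needs fresh random bits for each use of its input. Applebaum, Ishai and Kushilevitz [4] showed that encodings cannot in general use each input only a bounded number of times. Lemma 6.3 gets around this obstacle when the input is random.

**Hidden Non-Gaussianity.** Continuous LWE [6] hides periodic structure in a Gaussian along a secret direction in high dimension. Theorem 7.2 also overlays fine structure on a Gaussian, but in two dimensions and along known directions.

## 3 BACKGROUND

**Data Model.** Relations are bags with rational attributes written in binary. An acyclic join of $k$ relations has $n\ge1$ rows, and probabilities refer to a uniform row. An *additive column* has the form $X=\sum_i X_i$, where $X_i$ depends only on the row taken from relation $i$. Least-squares residuals are additive columns.

A *table* is a nonempty list of elements of an abelian group. The *sum* of several tables is obtained by adding one independent uniform entry from each. Over $\mathbb Z$, its histogram is the product of their histograms in Suna's semi-ring.

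**Example 1.** The tables $(0,1)$ and $(0,1)$ have a sum of entropy $1.5$ bits. The tables $(0,1)$ and $(0,2)$ have a sum of entropy $2$ bits.

**The Causal Score.** Let $T,Z$ be additive columns with nonsingular covariance. Let $\epsilon_T$ be the least-squares residual of $T$ on $Z$, and $\epsilon_Z$ that of $Z$ on $T$. The bin index of a column $X$ is $[X]=\lfloor (X-\min X)/w_X\rfloor$. Suna uses Scott's width
$$w_X=(24\sqrt\pi)^{1/3}\sigma_X\,n^{-1/3}.$$
We allow any efficiently computed rational width within a factor of two of it. Define
$$p^+=\mathsf{MI}([Z];[\epsilon_T]),\qquad p^-=\mathsf{MI}([T];[\epsilon_Z]),$$
$$\mathsf{score}=H([T])+H([\epsilon_Z])-H([Z])-H([\epsilon_T]).$$
This is the histogram score that Suna approximates. The logarithms of Scott's widths cancel from it, since $\sigma_T\sigma_{\epsilon_Z}=\sigma_Z\sigma_{\epsilon_T}$. A positive score favors $Z\to T$.

**Continuity of Entropy.** Logarithms are binary, $h$ is the binary entropy function, and distance means total variation distance. Suppose $(Y,V)$ and $(Y',V')$ are within distance $\varepsilon\le 1/2$, and $Y,Y'$ take values in a common set of size $2^b$. Then
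$$|H(Y\mid V)-H(Y'\mid V')|\le \varepsilon b+h(\varepsilon).\tag{1}$$
To see this, couple the pairs optimally and condition on whether they agree. This lowers each entropy by between $0$ and $h(\varepsilon)$, and the conditioned entropies differ by at most $\varepsilon b$. The bound does not depend on the size of $V$.

**The Class $\mathsf{SZK}_L$.** This class consists of promise problems with statistical zero-knowledge proofs whose honest verifier and simulator use logarithmic space. We close it under polynomial-time many-one reductions. *Entropy Difference* asks which of two samplers has the larger entropy, given that their entropies differ by at least one.

**Fact 3.1** ([8])**.** *Entropy Difference is $\mathsf{SZK}_L$-complete when each output bit is given by a branching program on uniform input bits. It is also complete when each output bit is a polynomial of degree at most three over $\mathbb F_2$.*

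The class contains graph isomorphism and decision versions of quadratic residuosity, discrete logarithm and approximate closest vector [8]. It lies in $\mathsf{AM}\cap\mathsf{coAM}$ [3, 7]. Hence none of its problems is NP-hard under many-one reductions unless the polynomial hierarchy collapses.

## 4 PROBLEM DEFINITION

**Problem 1** (Semi-ring Entropy)**.** *Given two lists of integer tables, with sums $S_1,S_2$ satisfying $|H(S_1)-H(S_2)|\ge1$, decide which entropy is larger.*

**Problem 2** (Score Sign)**.** *Given an acyclic join and additive columns $T,Z$ with $|\mathsf{score}|\ge1$, decide the sign of the score.*

**Problem 3** (Orientation)**.** *Fix $\delta\in(0,1)$. Given an acyclic join and additive columns $T,Z$ such that one of $p^+,p^-$ is at most $\delta$ and the other is at least $1$, decide which is small.*

**Assumptions.** The number of relations is part of the input. For a fixed number, all three problems can be solved in polynomial time by building the join.

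## 5 REDUCTION ARCHITECTURE

We turn a cubic map into a sum of tables in three steps. Each step changes the output by a shift that can be read from additional public data.

**Definition 5.1.** *A pair $(Y',V)$ of random vectors over $\mathbb F_2$* carries *$Y$ with error $\varepsilon$ if it is within distance $\varepsilon$ of $(Y+D(V^*),V^*)$, for some function $D$ and some $V^*$ independent of $Y$.*

We use three consequences.

- **Linearity.** For a linear map $\Lambda$, the pair $(\Lambda Y',V)$ carries $\Lambda Y$ with error $\varepsilon$. The vector $V$ does not depend on $\Lambda$.
- **Composition.** If $((Y'',V'),U)$ carries $(Y',V)$, and $(Y',V)$ carries $Y$, then $(Y'',(V',U))$ carries $Y$, and the errors add. Indeed, the ideal triple is $(Y+D(V^*)+D_1(U^*),\,V^*+D_2(U^*),\,U^*)$. Its last two components are independent of $Y$ and determine $V^*,U^*$.
- **Entropy.** By (1), $|H(Y'\mid V)-H(Y)|\le\varepsilon\dim Y+h(\varepsilon)$.

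The first two steps produce a map of the following kind.

**Definition 5.2.** *A* local map *acts on uniform bits divided into blocks of at most six. Each output is an $\mathbb F_2$-linear combination of* terms. *A term is a Boolean function of one block, or a product of Boolean functions of two different blocks. Each block occurs in $O(1)$ distinct two-block terms.*

The third step turns every block into a table.

## 6 ENTROPY IN THE HISTOGRAM SEMI-RING

### 6.1 Baseline

A first attempt gives each monomial a table with private copies of its variables, and publishes the differences between copies. The copies are independent, so the differences are random. The result is a randomly shifted polynomial system, whose entropy need not be that of the original.

A second attempt gives each variable a table and multiplies by additive encodings. A variable used in $q$ products then needs fresh randomness $q$ times. Listing all outcomes takes exponentially many rows. We need to use one variable many times without storing it anywhere.

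### 6.2 The Main Theorem

**Theorem 6.1.** *Problem 1 is $\mathsf{SZK}_L$-complete, even when all table sizes are powers of two.*

Membership is proved in Appendix B.1. Hardness rests on the following statement, proved in Section 6.3.

**Theorem 6.2.** *Let $x$ be uniform in $\mathbb F_2^m$ and let $Y=(x_ix_jx_l)_{i,j,l\le m}$. In time polynomial in $m/\varepsilon$, one can construct tables of binary vectors whose sum $(Y',V)$ carries $Y$ with error $\varepsilon$. All table sizes are powers of two.*

*Proof of hardness in Theorem 6.1.* Let $f_1,f_2$ be cubic maps, padded to have $m$ inputs and $m$ outputs. Drop their constant terms. Repeated indices give all monomials of lower degree, so $f_c(x)=\Lambda_cY$ for linear maps $\Lambda_1,\Lambda_2$.

Apply Theorem 6.2 with an inverse-polynomial $\varepsilon$ satisfying $\varepsilon m+h(\varepsilon)\le1/8$. Apply $\Lambda_c$ to the first component of every table entry. The resulting sum has entropy
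$$H(\Lambda_cY',V)=H(V)+H(f_c(x))\pm\tfrac18 .$$
The term $H(V)$ is exactly the same for $c=1$ and $c=2$.

It remains to pass to integers. Suppose there are $K$ tables in dimension $d$. Add their entries over $\mathbb Z$, obtaining $C\in\{0,\dots,K\}^d$. For each coordinate $j$, add a table contributing $2U_j$ there, where $U_j$ is uniform on $\{0,\dots,Q-1\}$. A shift of $U_j$ by at most $K$ changes its law by at most $K/Q$. Hence $C+2U$ is within $dK/Q$ of $(C\bmod 2)+2U$, which has entropy $H(C\bmod2)+d\log Q$.

By (1), a polynomially large power of two $Q$ makes the additional entropy error at most $1/8$. Read the vectors as integers in base $2Q+K$, so that no carries occur. The two integer sums have entropy difference within $1/2$ of $H(f_1(x))-H(f_2(x))$. Two independent copies in disjoint digit positions restore a gap of one. Fact 3.1 finishes the proof. ∎

### 6.3 Construction

Arithmetic on bits in this subsection is over $\mathbb F_2$.

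*6.3.1 Separating the Variables.* For a monomial $x_1x_2x_3$, whose variables need not be distinct, take a fresh *helper block* $(b_1,b_2,b_3,r_1,r_2,r_3)$. Define
$$e_i=x_i+b_i,\qquad \mu=b_1b_2b_3+\sum_{i=1}^3(x_i+b_i)r_i,$$
$$w_1=r_1+b_2b_3+x_2b_3+x_3b_2,\qquad w_2=r_2+x_3b_1,\qquad w_3=r_3+b_1b_2 .$$
Expanding $x_1x_2x_3=\prod_i(e_i+b_i)$ gives
$$\mu=x_1x_2x_3+e_1e_2e_3+\sum_i e_iw_i .$$
For every fixed $x$, the vector $(e,w)$ is uniform. Doing this for all monomials gives a pair that carries $Y$ with no error. This pair is a linear function of the list
$$\mathcal L=\big(\text{the }x_i;\ \ \text{products }x_i\cdot(\text{helper bit});\ \ \text{functions of one helper block}\big).$$
Each helper bit is multiplied by exactly one $x_i$. Each $x_i$, however, still occurs in many products.

*6.3.2 Electing a Hidden Bit.* The next lemma replaces all products involving one variable by plain input bits.

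**Lemma 6.3.** *In time polynomial in $q/\varepsilon$, one can construct a local map with output $V$, whose inputs include $u,z_1,\dots,z_q,d_1,\dots,d_q$, and a Boolean function $x$ of its inputs. Outside a set of values of $V$ of probability at most $\varepsilon$:*

1. *conditionally on $V$, the vector $(x,d_1,\dots,d_q)$ is uniform;*
2. *$V$ determines $u+x$ and every $z_j+xd_j$.*

*Each $d_j$ forms a block by itself.*

The idea is to secret-share both $z$ and $z+d$ with a threshold near one half. Each voter picks one of the two strings at random and publishes its share of that string. The public learns which voters agree, but not which string either side picked. It therefore learns the winning string $z+xd$ without learning the winner $x$. The difficulty is to compute the shares locally without revealing which string they belong to.

Choose $\kappa\ge q$ and put $L=2\kappa+1$. Take random bits $a_{ij}$ for $1\le i\le L$ and $1\le j\le\kappa$. Introduce formal variables, called *wires*: $y_{0j}$, $y_{ij}$ and $s_{ij}$, with the convention $s_{i0}=0$. Consider two kinds of linear forms in the wires:

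- the *checks* $y_{ij}+y_{i-1,j}$ and $s_{ij}+s_{i,j-1}+a_{ij}y_{ij}$;
- the *votes* $s_{i\kappa}$.

If all checks vanish, vote $i$ equals the share $\langle a_i,y_0\rangle$.

Give each wire two random bits $z,d$. They define two assignments $W^0=z$ and $W^1=z+d$ to all wires. The bits $z_j,d_j$ in the lemma belong to wire $y_{0j}$. Give each form $\ell$ its own random bit $u_\ell$, and let $u$ be the bit of the first vote. The output $V$ consists of:

- all $a_{ij}$ and all $u_\ell+u$;
- $\ell(W^{u_\ell})$ for every check and every vote;
- $\ell(W^{1+u_\ell})$ for every check.

Finally, $x$ is the majority of the bits $u_\ell$ over the $L$ votes. Appendix A.1 proves that this construction works.

*6.3.3 Multiplying by Adding.* The last step removes two-block terms. The number of random bits must be logarithmic, because a table lists all their outcomes.

**Lemma 6.4.** *In time polynomial in $1/\varepsilon$, one can construct randomized maps $A,B$ from $\mathbb F_2$ to binary vectors, each using $O(\log(1/\varepsilon))$ fair coins, with the following property. There are a function $D$ and a random vector $V^*$ such that, for all $x,y\in\mathbb F_2$, the independent sum $A(x)+B(y)$ is within distance $\varepsilon$ of $(xy+D(V^*),V^*)$.*

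The proof is in Appendix A.2.

*Proof of Theorem 6.2.* For each $x_i$, apply Lemma 6.3 with error $\varepsilon/(2m)$, taking as the $d_j$ the helper bits that multiply $x_i$. These $m$ constructions use disjoint bits, so they are independent. In $\mathcal L$, replace $x_i$ by the corresponding $u$, and $x_id_j$ by the corresponding $z_j$.

Condition on nonexceptional outputs of all $m$ constructions. The elected bits and the helper bits are then jointly uniform, and each replacement adds a constant determined by these outputs. Thus the new list, together with the outputs, carries $\mathcal L$ with error $\varepsilon/2$. It is a local map, since regrouping helper bits into blocks of six keeps all occurrence counts bounded.

Let this map have $N$ two-block terms. Allocate separate coordinates to every term. For a one-block term, the block contributes its value. For a product $fg$, the two blocks contribute $A(f)$ and $B(g)$ from Lemma 6.4, with fresh coins and error $\varepsilon/(2N)$. Conditionally on the blocks, these encodings are independent. The sum of all contributions therefore carries the list of terms with error $\varepsilon/2$.

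Each block's total contribution depends on $O(\log(N/\varepsilon))$ fair bits of its own. Listing their outcomes gives a table of polynomial size. Linearity and composition complete the proof. ∎

## 7 CAUSAL DIRECTION OVER JOINS

### 7.1 The Sign of the Score

The four columns in the score are tied together by least squares, so they cannot be chosen freely. Appendix B.2 shows that they can still express any entropy difference.

**Theorem 7.1.** *Problem 2 is $\mathsf{SZK}_L$-complete. Hardness holds for Cartesian products.*

### 7.2 Joins That Are Nearly a LiNGAM

One might hope that the hard instances are those where neither direction fits, or that a different score would avoid the difficulty. The next theorem, proved in Appendix B.3, rules out both possibilities.

**Theorem 7.2.** *Fix $\delta\in(0,1)$. If Problem 3 on Cartesian products has polynomial-size circuits, then so does every problem in $\mathsf{SZK}_L$. In particular, this follows if it has a randomized polynomial-time algorithm.*

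Both lower bounds also apply to columns of the form produced by Suna's update step (Appendix B.4).

**Proposition 7.3.** *Theorems 7.1 and 7.2 also hold for joins on a single common key, where $T$ and $Z$ are the least-squares residuals of two attributes on a given adjustment set.*

### 7.3 Exact Independence

In contrast, standard fingerprinting [18] decides exact independence of unbinned additive columns $X,Y$ in randomized polynomial time. Rescale and shift the contributions to be nonnegative integers, and let $F(s,t)=\sum_{\text{rows}}s^Xt^Y$. Independence is the polynomial identity
$$nF(s,t)=F(s,1)F(1,t).$$
Test it at a random point modulo a prime exceeding both $n^2$ and ten times the degree. Each evaluation is one semi-ring aggregate, with powers computed by repeated squaring. Thus Theorem 7.2 depends on tolerating a little dependence at a finite resolution.

## 8 CONCLUSIONS

Sums of independent tables can express the entropy comparison of any two log-space samplers. As a result, bivariate causal discovery over joins is complete for $\mathsf{SZK}_L$, although the regressions it relies on take polynomial time. If the discrete logarithm is hard, no efficiently computed and decoded sketch approximates the score on all acyclic joins.

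**Discussion.** Our instances use many relations, many-to-many joins and long numbers. They do not conflict with Suna's reported performance, and sampling estimates the score efficiently when the number of bins is polynomial. In Proposition 7.3 the adjustment set is an input, and we do not claim that Suna's search would select it.

Our tables have polynomially many rows. We leave open whether two rows suffice, that is, whether comparing the entropies of two random subset sums is already complete.

## A ON HIDDEN BITS AND PRODUCTS

### A.1 Proof of Lemma 6.3

Put $\lambda=\lceil\log(4/\varepsilon)\rceil$, and take the least odd $L=2\kappa+1\ge(4(q+\lambda)/\varepsilon)^2$.

**Locality.** Each wire bit is a block. Each form has a block containing $u_\ell$ and its coefficient $a_{ij}$, if it has one. A form involves at most three wires, and a wire occurs in at most three forms. Since $\ell(W^c)=\ell(z)+c\,\ell(d)$, the map is local.

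**The winner is hidden.** Define
$$\sigma_\ell=u_\ell+x,\qquad W^+=W^x,\qquad W^-=W^{1+x}.$$
Flipping every $u_\ell$ flips $x$ and preserves $\sigma$. Given all $u_\ell$ and $a$, the assignments $W^+,W^-$ are independent and uniform. Hence $x,\sigma,a,W^+,W^-$ are mutually independent, and $x$ is uniform.

The differences $u_\ell+u$ and the vector $\sigma$ determine each other, because $x+u$ is the majority of $u_\ell+u$ over the votes. In particular, $V$ determines $u+x$.

For fixed $a$, the map from an assignment to its input wires $y_0$ and its check values is a triangular linear bijection. Vote $i$ equals $\langle a_i,y_0\rangle$ plus a linear function of the check values. Write $y^\pm$ for the input wires of $W^\pm$. Then $V$ is equivalent to the following data:

- $\sigma$, $a$, and all check values of $W^+$ and $W^-$;
- $\langle a_i,y^+\rangle$ for the majority votes $i$;
- $\langle a_i,y^-\rangle$ for the minority votes $i$.

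Given the first item, $x,y^+,y^-$ are independent and uniform.

**Only the winning string is revealed.** Call $(\sigma,a)$ *good* if two conditions hold. The majority rows $a_i$ span $\mathbb F_2^\kappa$, and the minority rows together with the first $q$ unit vectors are linearly independent.

For good $(\sigma,a)$, the output $V$ determines $y^+$ and leaves $(x,y_1^-,\dots,y_q^-)$ uniform. Both conclusions of the lemma follow from
$$d_j=y_j^++y_j^-,\qquad z_j+xd_j=y_j^+ .$$

**Failure probability.** Every point probability of $\mathrm{Bin}(L,1/2)$ is at most $L^{-1/2}$. So the minority has more than $\kappa-q-\lambda$ members with probability at most $2(q+\lambda)/\sqrt L\le\varepsilon/2$.

Otherwise the majority has at least $\kappa+\lambda$ members. Some nonzero vector is orthogonal to all their rows with probability at most $2^{-\lambda}$. Some nonempty sum of minority rows lies in the span of the first $q$ unit vectors with probability at most $2^{\kappa-q-\lambda}2^{q-\kappa}=2^{-\lambda}$. The total failure probability is at most $\varepsilon$. ∎

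### A.2 Proof of Lemma 6.4

Choose a multiple $t$ of $100$ with $t=O(\log(1/\varepsilon))$ and $2^{-t/8}+2^{-t}\le\varepsilon$.

**A code.** Since $h(1/25)<1/4$, the greedy Gilbert–Varshamov construction gives a binary $(t/4)\times t$ matrix $P$ whose kernel has minimum distance greater than $t/25$. For $\varphi\in\mathbb F_2^t$, let
$$\eta(\varphi)=\sum_{v\in\varphi+\operatorname{rowspace}(P)}2^{-|v|},$$
where $|v|$ is Hamming weight. The average of $\eta$ is at most $2^{t/4}(3/4)^t\le2^{-t/8}$. Fix $\varphi$ with $\eta(\varphi)\le2^{-t/8}$. It lies outside the row space, since $\eta(\varphi)<1$. Both searches take time $2^{O(t)}$.

**The maps.** The map $A(x)$ picks a uniform $c\in\mathbb F_2^t$ subject to $Pc=0$ and $\varphi\cdot c=x$. The map $B(y)$ picks a uniform $\rho\in\mathbb F_2^t$. They contribute to the following registers.

- To the first bit, $B$ contributes $\varphi\cdot\rho$. To a syndrome register, it contributes $P\rho$. The map $A$ contributes zero to both.
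- There is a register in $\mathbb F_2^{101}$ for each $i\le t$ and $b\in\mathbb F_2$. The map $A$ contributes zero if $c_i=b$, and a fresh uniform vector otherwise. The map $B$ contributes zero if $by+\rho_i=1$, and a fresh uniform vector otherwise.

Each map uses $O(t)$ coins. Let $V$ be the sum without its first bit, and put $g=yc+\rho$. For all $x,y$, the vector $g$ is uniform and independent of $c$. The first bit is $xy+\varphi\cdot g$, and the syndrome is $Pg$. Given $c,g$, register $(i,b)$ is zero if $c_i=b$ and $g_i=1$. All other such registers are independent and uniform.

**Privacy.** Given $g$, the law of $V$ depends only on the restriction of $c$ to the support of $g$. Except with probability $\eta(\varphi)$, no vector in $\varphi+\operatorname{rowspace}(P)$ is supported there. In that case, linear duality gives a vector $c^*$ that vanishes on this support and satisfies $Pc^*=0$ and $\varphi\cdot c^*=1$. Adding $c^*$ exchanges the laws of $c$ for $x=0$ and $x=1$ without changing the restriction. Hence $(g,V)$ is always within $2^{-t/8}$ of its law for $x=y=0$.

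**Decoding.** Set $\hat g_i=1$ exactly when one of the registers $(i,0),(i,1)$ is zero. Given $c,g$, the errors are independent, each with probability at most $2^{-100}$. So there are at least $t/50$ errors with probability at most $2^t2^{-2t}$. With fewer errors, $g$ is the unique vector nearest to $\hat g$ that has the published syndrome.

Let $D(V)$ be the inner product of $\varphi$ with the decoded vector, and let $V^*$ have the law of $V$ for $x=y=0$. The total error is at most $2^{-t/8}+2^{-t}$. ∎

## B FROM ENTROPY TO CAUSAL DIRECTION

### B.1 Membership in $\mathsf{SZK}_L$

Root the join tree. In polynomial time, compute the regression coefficients, minima and widths, and the number of completions below every row. A uniform join row can then be sampled from the root downward. Each relation compares its own block of random bits with precomputed thresholds that depend on the parent's row. Polynomially many bits make the sampling error exponentially small.

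The row chosen in any relation can be recomputed from the root in logarithmic space. Iterated addition and division also take logarithmic space [12]. Hence every bit of an additive column, or of its bin index, has an efficiently constructible branching program.

For Problem 1, use these programs to sample $S_1$ and $S_2$. For Problem 2, sample $([T],[\epsilon_Z])$ and $([Z],[\epsilon_T])$, with an independent join row for each component. By (1), the entropy difference is the required quantity up to $o(1)$. Repeat the samplers twice and apply Fact 3.1. ∎

### B.2 Hardness in Theorem 7.1

Shift the sums $S_1,S_2$ of Problem 1 into $[0,B]$, and let $M=10(B+1)$. For $c=1,2$, take four independent copies $S^{(1)},\dots,S^{(4)}$ of $S_c$, and put
$$X_c=(M^3-1)S^{(1)}+(M^2+M)S^{(2)},\qquad Y_c=(M^3+1)S^{(3)}+(M^2-M)S^{(4)}.$$
These are independent, and both have variance $(M^6+M^4+M^2+1)\operatorname{Var}S_c$. The signed base-$M$ digits of $X_c\pm Y_c$ are
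$$S^{(1)}\pm S^{(3)},\quad S^{(2)}\pm S^{(4)},\quad S^{(2)}\mp S^{(4)},\quad -S^{(1)}\pm S^{(3)}.$$
They have absolute value below $M/2$, so $X_c\pm Y_c$ determines all four copies. Likewise, each of $X_c,Y_c$ determines its two copies. Writing $H_c=H(S_c)$, we get $H(X_c\pm Y_c)=4H_c$ and $H(X_c)=H(Y_c)=2H_c$.

On the Cartesian product of all the tables, define
$$Z=X_1+M^5(X_2+Y_2),\qquad E=Y_1+M^5(X_2-Y_2),\qquad T=Z+E.$$
The columns $Z,E$ are uncorrelated and have equal variance. Up to constants, therefore, $\epsilon_T=E$ and $\epsilon_Z=(Z-E)/2$. The factor $M^5$ separates the two scales, so
$$H(Z)=H(\epsilon_T)=2H_1+4H_2,\qquad H(T)=H(\epsilon_Z)=4H_1+2H_2 .$$

Adding a table with two zero rows doubles $n$ and changes no distribution. After polynomially many such additions, all widths are below $1/2$, and binning is injective. Then $\mathsf{score}=4(H_1-H_2)$. ∎

### B.3 Proof of Theorem 7.2

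Consider instances $(S,M)$ of length $N$, where $S$ is a sum of tables with power-of-two sizes and entries in $\{0,\dots,M-1\}$. Call an instance *flat* if $S\bmod M$ is within $N^{-3}$ of uniform. Call it *thin* if $S\bmod M$ lies, with probability at least $1-N^{-3}$, in some set of at most $N^{-3}M$ residues.

**Step 1: It suffices to distinguish flat from thin.** We use the flattening and hashing argument of [9]. Let $S$ be a sum from Theorem 6.1. Let $\lambda$ be a polynomial bound on its description length, its bit length and the number of fair bits that sample it. Take $t=\lambda^3$ independent copies. By Hoeffding's inequality, the negative log-probability of their outcome is within $t/2$ of $tH(S)$, except with probability $2e^{-\lambda/2}$.

For an integer $1\le j\le\lambda$, take a prime $M\in[2^{tj},2^{tj+1}]$ and uniform $c_1,\dots,c_t\in\mathbb Z_M$. The universal hash $\sum_i c_iS^{(i)}\bmod M$ is again a sum of tables modulo $M$.

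If $H(S)\ge j+1$, the leftover hash lemma [15] and Markov's inequality show that the instance is flat with probability $1-o(1)$. If $H(S)\le j-1$, there are at most $2^{tj-t/2}$ typical outcomes, so it is thin. Trying every $j$ estimates $H(S)$ within two bits. This solves Problem 1 after its gap is enlarged by repetition. The randomness can be amplified and fixed as advice.

**Step 2: It suffices to pick the flat instance from a pair.** Suppose small circuits do this whenever one instance is flat and the other is thin. We follow Ko [16]. Present every pair in lexicographic order, and call the selected instance the winner.

This defines a tournament on the flat instances of length $N$. In any tournament, some vertex loses to at least half of the others. Repeatedly removing such a vertex and those that beat it gives a set $\mathcal D$ of at most $N+1$ flat instances. Every flat instance belongs to $\mathcal D$ or beats one of its members, and no thin instance does either. With $\mathcal D$ as advice, we distinguish flat from thin.

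**Step 3: The join.** Let $(S_1,M_1)$ and $(S_2,M_2)$ have length $N$, and put $\gamma=N^4$. Let $(G_1,G_2)$ be centered Gaussian with variances $\gamma^2$ and correlation $1/2$. Build one table of integer pairs $(\hat G_1,\hat G_2)\in[-\gamma^2,\gamma^2]^2$ within distance $\gamma^{-5}$ of $(\lfloor G_1\rfloor,\lfloor G_2\rfloor)$. A polynomial, power-of-two number of rows suffices.

Duplicate rows so that all tables have a common size $r$, and let $n_0$ be the product of their sizes. Let $Q$ be the least power of $r$ above $(n_0M_1M_2\gamma)^6$. Let $J_1,J_2$ be independent and uniform on $\{0,1/Q,\dots,1-1/Q\}$, each written as a sum of base-$r$ digit tables. Define
$$Z=\hat G_1+\frac{S_1+J_1}{M_1},\qquad T=\hat G_2+\frac{S_2+J_2}{M_2}.$$

Here $n=n_0Q^2$, so $\log n=O(N\log N)$. Both variances are $\gamma^2+O(\gamma)$, and the covariance is $\gamma^2/2+O(\gamma)$. Both regression slopes are thus $1/2+O(1/\gamma)$. All four widths have order $w=\gamma n^{-1/3}$, and the choice of $Q$ gives
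$$wM_i=O(\gamma^{-3}),\qquad 1/(wQ)=O(\gamma^{-3}).$$

Keep the regression coefficients and bin boundaries fixed. For the analysis, replace $J_1,J_2$ by continuous uniforms on $[0,1)$. This moves each column by $O(1/Q)$. Conditionally on everything except one suitable $J_i$, each column is uniform on an interval of length $1/M_i$. So the replacement changes a bin index with probability $O(1/(wQ))$.

Let $f_i$ be the fractional part of $(S_i+J_i)/M_i$. Its integer part is at most $N$, and shifting the Gaussian pair by that much costs distance $O(N/\gamma)$. Hence $(Z,T)$ is within $O(N^{-3})$ of
$$(\lfloor G_1\rfloor+f_1,\ \lfloor G_2\rfloor+f_2),$$
with $f_1$, $f_2$ and the Gaussian pair independent.

**Step 4: The two directions.** Suppose instance 1 is thin and instance 2 is flat. The other case is symmetric. Now $f_2$ is nearly uniform, and $G_2$ given $G_1$ has standard deviation of order $\gamma$. So $(Z,T)$ is within $O(N^{-3})$ of $(\lfloor G_1\rfloor+f_1,\,G_2)$.

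Let $\beta$ be the slope of $T$ on $Z$. Under this last law, given $(G_1,f_1)$, the variable $T-\beta Z$ is Gaussian with variance $3\gamma^2/4$ and mean $O(1+|G_1|/\gamma)$. Setting that mean to zero costs expected distance $O(1/\gamma)$. Thus $([Z],[\epsilon_T])$ is within $O(N^{-3})$ of a product law. It is then within $O(N^{-3})$ of the product of its own marginals. Each marginal has at most $n$ values, so (1) gives
$$p^+=O(N^{-2}\log N).$$

For the reverse direction, let $\mathcal A\subset\mathbb R/\mathbb Z$ be the union of the cells $[a/M_1,(a+1)/M_1)$ over the thin set, together with their neighboring cells. Its measure is at most $3N^{-3}$. Write $Z=\epsilon_Z+\beta'T+\alpha$. Consider the test that evaluates this expression at the centers of the bins of $T$ and $\epsilon_Z$, and accepts if the result lies in $\mathcal A$ modulo one.

Rounding to bin centers changes the expression by $O(w)=o(1/M_1)$. Under the joint law, the test therefore accepts with probability $1-o(1)$. Under the product of the marginals, $T$ is independent of $\epsilon_Z$ and is within $o(1)$ of $G_2$. Then $\beta'T$ is within $o(1)$ of uniform modulo one, and the test accepts with probability at most $5N^{-3}+o(1)$. By data processing, $p^-\to\infty$.

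For large $N$, the promise of Problem 3 holds, and its answer identifies the flat instance. Steps 1 and 2 finish the proof. ∎

### B.4 Proof of Proposition 7.3

Take either construction, with $k$ tables of a common size $r$. In Appendix B.2, this can be arranged by duplicating rows. Let $y_i(\rho)\in\mathbb Q^2$ be the contribution of row $\rho$ of table $i$ to $(T,Z)$, centered so that $\sum_\rho y_i(\rho)=0$.

Give relation $i$ a key and a pair of attributes $W_i$. Add an input relation with a key and a pair of attributes $C$.

- Under key $0$, relation $i$ has the rows $W_i=y_i(\rho)$. The input relation has one row, with $C=0$.
- For each $(i,\rho)$, create a new key with one row in every relation. Set $W_i=-r^{k-1}y_i(\rho)$, set the other $W_j$ to zero, and set $C=y_i(\rho)-W_i$.

Let $Y=C+\sum_iW_i$. Under key $0$, this is the original pair up to centering. Summing over the whole join gives
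$$\sum Y=0,\qquad \sum W_iY^\top=0\ \text{ for every }i,\qquad \sum YY^\top=(r^{k-1}+1)\sum_{i,\rho}y_i(\rho)y_i(\rho)^\top .$$
The first two identities show that $Y$ is the least-squares residual of $C$ on the adjustment set $\{W_i\}$. The third shows that its covariance is a scalar multiple of the original one. So both slopes are exactly unchanged, and Scott's widths change by a factor $1+o(1)$.

Neither proof depends on where the bins start. The new rows have probability at most $kr^{1-k}$. In Appendix B.2, padding makes their effect on the entropies $o(1)$, by (1). In Appendix B.3, their probability is $O(N^{-3})$, which the existing error bounds absorb. ∎
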